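\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\col}{col}

\begin{document}
\title{The Price of Differential Privacy in Bad Data Detection: Optimal ROC Curves, a Sharp Threshold, and a Computational Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well an untrusted party can detect bad data in a power grid when every meter's reading and row of the system matrix are protected by differential privacy (DP). No bound is placed on the matrix, the state, or the attack. Let there be $m$ meters, a proportional number of state variables, and an attack whose energy cannot be removed by deleting $O(1/\epsilon)$ meters. If $\epsilon\gg(\log m)/\sqrt m$, a pure DP release attains the asymptotic receiver operating characteristic (ROC) of the non-private chi-square test on every grid. If $\epsilon\ll(\log m)/\sqrt m$, the minimax ROC is instead that of observing the attack energy in Laplace noise of scale $2\log(m\epsilon)/\epsilon$. Both the logarithm and the constant $2$ are exact. Privacy also has a computational price. For polynomially small $\epsilon$, it is NP-hard to privately detect even enormous attacks on general DC networks, although this is statistically easy. On networks with small separators, we recover the non-private ROC in polynomial time against attacks that are more widely spread.
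\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{ower} system operators check their measurements by fitting a physical model and examining the residual~\cite{monticelli}. A large residual points to failed sensors, a wrong model, or false data injection~\cite{liu}. This warning is valuable to neighboring utilities and to regulators. It is computed, however, from readings and network parameters that the operator must keep confidential.

\subsection{Motivation: The Cost of Sharing an Alarm}
Ravi, Scaglione, Peisert and Pradhan~\cite{ravi} proposed sharing the residual under differential privacy (DP)~\cite{dmns}, with a row of the system matrix as the protected unit. They add chi-square noise, bound the privacy loss in terms of the noncentrality parameters of neighboring systems, and compute the resulting receiver operating characteristic (ROC).

An operator deciding whether to share alarms needs to know how much of the lost detection power is unavoidable. Two features of the grid make this hard to answer. First, one meter can move the residual by an arbitrary amount. Second, there are only a few meters per state variable. The standard remedy for unbounded sensitivity is to split the data into many groups, and this would destroy the redundancy on which the test depends.

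\subsection{Literature Review}
\subsubsection{Bad Data Detection and DP for Smart Grids}
Searching over subsets of suspect meters is a standard detection method~\cite{kosut}, and the truncated quadratic loss that we use is standard in robust regression~\cite{she}. Our efficient mechanism uses the decomposition behind hierarchical state estimation~\cite{vancutsem} and nested dissection~\cite{george}. After~\cite{ravi}, Campbell et al.~\cite{campbell} protected the admittance matrix, within an adjacency radius, when releasing synthetic voltage phasors. These works do not bound the performance of all private detectors.

\subsubsection{DP Testing in Linear Models}
Alabi and Vadhan~\cite{alabi} construct private $F$-tests. Hung~\cite{hung} finds minimax rates, up to polylogarithmic factors, for testing that a regression vector vanishes when the covariates are i.i.d.\ and sub-Gaussian. That work builds on the Lipschitz-extension tests of~\cite{canonne,narayanan}. In our problem the regression vector is a nuisance, the design is arbitrary, and the hypothesis is that the model fits. The private residual variance estimator in~\cite{issp} splits the rows into about $\epsilon^{-1}\log(1/\delta)$ groups, each of which must be overdetermined. Kaplan et al.~\cite{kaplan} privately solve linear systems that are promised to be consistent.

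\subsubsection{DP Release of Monotone Statistics}
The residual cannot decrease when a row is added, so the general mechanisms of~\cite{cummings,fang,linder} apply to it. They are the closest precedents for our first mechanism, which is a Lipschitz extension in the sense of Cummings and Durfee~\cite{cummings}. Their guarantees are stated in terms of deletion sensitivity and do not identify an optimal ROC. They also use exhaustive search. Brown et al.~\cite{blms} reduce the running time by subsampling and prove a black-box query lower bound. When $\epsilon$ is polynomially small, their polynomial-time version keeps a vanishing fraction of the rows, which is fewer than the number of state variables in a grid.

\subsection{Contributions}
Let $r$ be the number of residual degrees of freedom.
\begin{itemize}
\item \emph{The optimal ROC} (Theorem~\ref{thm:roc}). Two noise scales govern the problem, $\sqrt{2r}$ and $2\log(m\epsilon)/\epsilon$. We find the exact asymptotic minimax ROC when either one dominates. When they are comparable, we find the detectable attack energy up to a constant factor.
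\item \emph{A computational barrier} (Theorem~\ref{thm:hard}). Private detection on DC networks is NP-hard, even when the matrix is public and the output is one bit.
\item \emph{An efficient mechanism} (Theorem~\ref{thm:zone} and Corollary~\ref{cor:zone}). On networks with small separators, $2m-1$ least squares fits suffice to recover the non-private ROC. No conditioning or leverage assumption is needed.
\end{itemize}
The converse in Theorem~\ref{thm:roc} rests on a network in which changing one reading imitates a diffuse attack of energy $2\log(m\epsilon)$. We build it from Wyner's soft covering principle~\cite{wyner,cuff}. We combine it with the coupling method for private testing~\cite{acharya} and the Laplace limit of group privacy~\cite{dong}. The hardness proof follows the idea that privacy forces robustness, used by Georgiev and Hopkins~\cite{georgiev} for sparse mean estimation.

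Section~\ref{sec:model} states the problem, Section~\ref{sec:mech} presents the mechanisms, and Section~\ref{sec:perf} gives the performance limits. Section~\ref{sec:concl} concludes. The main proofs are in the appendices.

{\bf Notation:} We write $[m]=\{1,\dots,m\}$, and $\col H$ is the column space of $H$. Logarithms are natural, norms are Euclidean, and projectors are orthogonal. The standard normal distribution function is $\Phi$. The variable $\nu$ has the Laplace density $e^{-|t|}/2$ and distribution function $\Psi$, and is independent of everything else.

\section{Preliminaries, Threat Model and Problem Statement}\label{sec:model}
\subsection{Measurement Model and Residuals}
After whitening, the linear measurement model is
\begin{equation}
z=Hx+a+\eta,\qquad \eta\sim\N(0,I_m).
\end{equation}
The system matrix $H\in\R^{m\times n}$ has rows $h_i^T$ and rank $n$, the state is $x$, and the attack is $a$. We put $r=m-n\ge1$. The null hypothesis is $a=0$.

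A \emph{DC network} is the following special case. The entries of $x$ are bus angles, and one further reference bus has angle zero. Each line has a positive susceptance. A flow meter reads the susceptance times the angle difference across a line. An injection meter reads the total flow leaving a bus.

For $T\subseteq[m]$, let $P_T$ project onto the vectors $f$ that are supported on $T$ and satisfy $H^Tf=0$. Then
\[
\|P_Tz\|^2=\min_x\sum_{i\in T}(z_i-h_i^Tx)^2 .
\]
Write $P=P_{[m]}$ and $P_{-S}=P_{[m]\setminus S}$. The range of $P_T$ grows with $T$, and $P-P_{-S}$ is a projector of rank at most $|S|$. The classical test thresholds $q=\|Pz\|^2$, which has the law $\chi^2_r(\|Pa\|^2)$.

\subsection{Threat Model}
The database is the list of records $(h_i,z_i)$, $i\in[m]$. Two databases are \emph{neighbors} if they differ, arbitrarily, in one record. Privacy is required on all databases, whatever their rank.

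\begin{defn}\label{def:dp}
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr\{\mathcal M(D)\in\mathcal A\}\le e^\epsilon\Pr\{\mathcal M(D')\in\mathcal A\}+\delta$ for all neighbors $D,D'$ and all events $\mathcal A$. It is $\epsilon$-DP if this holds with $\delta=0$.
\end{defn}

\begin{remark}[Relation to ensemble privacy]
Ravi et al.~\cite{ravi} compare two matrices that differ in one row, with $x$ and $a$ fixed, and count $\eta$ as part of the protection. For each value of $\eta$ the two databases are neighbors. Hence $\epsilon$-DP implies their guarantee with $\delta=0$, for all $x$ and $a$. Both of our mechanisms depend on $z$ only through $Pz$, so their output laws do not depend on the state at all.
\end{remark}

\subsection{Detectable Attacks}
Assume throughout that $\delta\le\epsilon\le1$. Changing $j$ records then changes the alarm probability of a private test by at most
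\begin{equation}\label{eq:step}
j(e^\epsilon-1+\delta)\le3j\epsilon .
\end{equation}
One reading can move $q$ from zero to any positive value. So no useful test under Definition~\ref{def:dp} can be obtained by randomizing $q$ alone. The same bound shows that $\|Pa\|^2$ is the wrong measure of attack strength, and suggests the following replacement.

\begin{defn}[Trimmed attack energy]
$\theta_K^2=\theta_K^2(H,a)=\min_{|S|\le K}\|P_{-S}a\|^2$.
\end{defn}

Changing at most $K$ entries of $a$ gives an attack $a'$ with $\|Pa'\|^2=\theta_K^2$. If $K\epsilon\to0$, then by \eqref{eq:step} no private test distinguishes $a$ from $a'$. Thus energy carried by $o(1/\epsilon)$ meters cannot help any private test. Our main theorem allows $K\epsilon$ to tend to infinity arbitrarily slowly.

\section{Differentially Private Bad Data Detection}\label{sec:mech}
Both mechanisms use the Laplace mechanism~\cite{dmns}: if a statistic changes by at most $\Delta$ between neighbors, then adding $(\Delta/\epsilon)\nu$ makes it $\epsilon$-DP.

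\subsection{The Trimmed Residual Mechanism}
For $\lambda>0$, define
\begin{equation}\label{eq:F}
F_\lambda=\min_x\sum_{i=1}^m\min\{(z_i-h_i^Tx)^2,\lambda\}=\min_{S\subseteq[m]}\big\{\|P_{-S}z\|^2+\lambda|S|\big\},
\end{equation}
and release $\tilde q=F_\lambda+(\lambda/\epsilon)\nu$. A smaller $\lambda$ means less added noise, but it lets the minimization discard meters that are merely noisy. The next theorem, proved in Appendix~\ref{app:trim}, shows that $\lambda$ can be lowered almost to
\[
\ell=2\log(m\epsilon).
\]

\begin{thm}[Trimmed residual]\label{thm:trim}
The release $\tilde q$ is $\epsilon$-DP, and $F_\lambda\le q$. Suppose that $1/m\le\epsilon\le1$, $0<\gamma<1/4$ and $(1-4\gamma)\lambda\ge\ell$. Then for every $H$, $x$, $a$ and $K$,
\begin{equation}\label{eq:trim}
F_\lambda\ge\|P\eta\|^2+\min\{(1-\gamma)\theta_K^2,\ \gamma^3\lambda K\}-E,
\end{equation}
where $E\ge0$ is a random variable with $\E E\le7/(\gamma\epsilon)$.
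\end{thm}

The analyst raises an alarm when $\tilde q$ exceeds the upper $\alpha$-quantile of $\chi_r^2+(\lambda/\epsilon)\nu$. This requires no knowledge of $H$. Since $F_\lambda\le q$, the false alarm probability is at most $\alpha$ at every system size.

\subsection{The Zonal Mechanism}
Evaluating \eqref{eq:F} is a combinatorial problem. Our second mechanism avoids it by using the layout of the grid.

A \emph{hierarchy} is a public binary tree of sets of meters, called zones. The root is $[m]$, the leaves are single meters, and every other zone is the disjoint union of its two children, as is the root. Its depth $J$ is the largest number of zones that contain one meter. For a zone $T$ with children $T'$ and $T''$, put $Q_T=P_T-P_{T'}-P_{T''}$. For a leaf, put $Q_T=P_T$. These are projectors that sum to $P$, so they are mutually orthogonal.

Let $q_T=\|Q_Tz\|^2$ and $d_T=\operatorname{rank}Q_T$. Thus $q_T$ is the extra residual that appears when two subzones must agree on a common state. Define
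\begin{equation}
G_\Lambda=r+\sum_T\operatorname{clip}_\Lambda(q_T-d_T),
\end{equation}
where $\operatorname{clip}_\Lambda$ maps a number to the nearest point of $[-\Lambda,\Lambda]$. This takes one least squares fit and one rank computation for each of the $2m-1$ zones.

\begin{defn}[Width]
A meter in $T$ is a \emph{tie meter} of $T$ if its row shares a nonzero column with the row of a meter outside $T$. For $w\ge1$, the matrix $H$ has width at most $w$ if every zone has at most $w$ tie meters.
\end{defn}

\begin{thm}[Zonal residual]\label{thm:zone}
The release $G_\Lambda+(2J\Lambda/\epsilon)\nu$ is $\epsilon$-DP on all databases. Suppose that $H$ has width at most $w$ and that $\Lambda\ge C_0(\sqrt{w\log m}+\log m)$, where $C_0\ge1$ is an absolute constant. Then for every $x$, $a$, $K$ and $\gamma\in(0,1)$, with probability at least $1-1/m$,
\begin{equation}\label{eq:zone}
G_\Lambda\ge\|P\eta\|^2+\min\Big\{(1-\gamma)\theta_K^2,\ \frac{\Lambda K}{8w}\Big\}-E,
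\end{equation}
where $E\ge0$ and $\E E\le1/\gamma$. If $a=0$, then $G_\Lambda=q$ with probability at least $1-1/m$.
\end{thm}

The proof is in Appendix~\ref{app:zone}.

\section{Performance Metrics and Results}\label{sec:perf}
Fix a false alarm level $\alpha\in(0,1)$. The minimax probability of detection at energy $\rho$ is
\[
P_d^\star(\rho)=\sup_{\text{tests}}\ \inf_{H,x,a:\ \theta_K^2\ge\rho}\Pr\{\text{alarm}\}.
\]
The supremum is over all $(\epsilon,\delta)$-DP tests whose false alarm probability is at most $\alpha$ for every $H$ and $x$. A test may use the whole database in any way.

\subsection{The Optimal ROC}
Fix $c\in(0,1/2)$ and let $m\to\infty$ with
\begin{equation}\label{eq:regime}
c\le \frac nm\le1-c,\qquad m^{-1+c}\le\epsilon\le1,\qquad\delta=o(\epsilon),\qquad K\epsilon\to\infty,\qquad K\epsilon=m^{o(1)}.
\end{equation}
Define the two noise scales
\[
s=\sqrt{2r},\qquad b=\frac{2\log(m\epsilon)}{\epsilon}.
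\]

\begin{thm}[Optimal private ROC]\label{thm:roc}
Assume \eqref{eq:regime}. Let $g$ be standard normal and let $\tau_\alpha$ be the upper $\alpha$-quantile of $sg+b\nu$. For every sequence $\rho>0$,
\begin{align}
P_d^\star(\rho)&\ge\Pr\{\rho+sg+b\nu>\tau_\alpha\}-o(1),\label{eq:ach}\\
P_d^\star(\rho)&\le\Phi\big(\Phi^{-1}(\alpha)+\rho/s\big)+o(1),\label{eq:gauss}\\
P_d^\star(\rho)&\le\Psi\big(\Psi^{-1}(\alpha)+\rho/b\big)+o(1).\label{eq:lap}
\end{align}
Consequently:
\begin{enumerate}[label=(\alph*)]
\item If $\epsilon\sqrt m/\log m\to\infty$, then \eqref{eq:gauss} holds with equality.
\item If $\epsilon\sqrt m/\log m\to0$, then \eqref{eq:lap} holds with equality.
\item In all cases, the energy needed for a fixed detection probability in $(\alpha,1)$ is $\Theta\big(\sqrt r+\log(m\epsilon)/\epsilon\big)$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:roc}, and it gives more than is stated. The bound \eqref{eq:ach} is attained by the trimmed residual mechanism, with $\delta=0$ and with $\lambda$ independent of $\alpha$ and $\rho$. The bound \eqref{eq:gauss} holds on each fixed $H$ for all tests, private or not, whenever $K\log m=o(r)$. Its right side is the ROC of the classical chi-square test at noncentrality $\rho$, so privacy is asymptotically free in case (a). The bound \eqref{eq:lap} holds on a single DC network, even if its matrix is public.

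\begin{remark}[Individual grids]
The logarithm in (c) is a worst-case cost, but no grid allows a saving of more than a factor $O(\log m)$. Fix $H$ and draw $a\sim\N(0,\kappa I_m)$ with $\kappa=2\rho/r$. By Lemma~\ref{lem:iso} below, $\theta_K^2\ge\rho$ with probability $1-o(1)$. Coupling the readings one at a time with attack-free readings changes at most $\kappa m$ of them in expectation. By \eqref{eq:step}, the detection probability guaranteed on this $H$ is at most $\alpha+O(\epsilon\rho)+o(1)$. Together with \eqref{eq:gauss}, this shows that every grid needs energy $\Omega(\sqrt r+1/\epsilon)$.
\end{remark}

\subsection{The Computational Barrier}
We say that a test runs in polynomial time if it accesses the readings through their binary digits and takes time polynomial in $m$, the bit length of $H$, and $\log(2+\|z\|)$.

\begin{thm}[Hardness of private detection]\label{thm:hard}
Fix $c\in(0,1)$, $C\ge1$ and $0<\alpha<\beta<1$. Let $\epsilon=m^{-c}$, $\delta\le\epsilon$ and $K=C/\epsilon$. Consider all sufficiently large DC networks with integer susceptances and $1/2\le n/m\le3/5$. Suppose that on these networks a polynomial-time $(\epsilon,\delta)$-DP test has false alarm probability at most $\alpha$, and detects every attack with $\theta_K^2\ge2^m$ with probability at least $\beta$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.

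If the same holds with $K=(\log m)^C/\epsilon$, then NP has randomized quasi-polynomial-time algorithms. Both statements hold even if only the readings are protected.
\end{thm}

The proof is in Appendix~\ref{app:hard}. Without privacy, the chi-square test solves this problem. Without the time limit, the trimmed residual solves it once $C$ is a large enough constant. To see this, take $\gamma=1/8$ and $\lambda=\max\{2\ell,\epsilon\sqrt r\}$ in Theorem~\ref{thm:trim}. The attack shifts the release by $\gamma^3C\lambda/\epsilon$, while all fluctuations are of order $\lambda/\epsilon$.

\subsection{Performance of the Zonal Mechanism}
\begin{cor}\label{cor:zone}
Suppose that $J(\sqrt{w\log m}+\log m)=o(\epsilon\sqrt r)$ and $K\epsilon/(Jw)\to\infty$. Raise an alarm when the zonal release exceeds $r+s\,\Phi^{-1}(1-\alpha)$. For a suitable $\Lambda$, uniformly over matrices of width at most $w$, the false alarm probability is $\alpha+o(1)$, and every attack with $\theta_K^2\ge\rho$ is detected with probability at least $\Phi(\Phi^{-1}(\alpha)+\rho/s)-o(1)$.
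\end{cor}
\begin{proof}
Take $\Lambda=\gamma\epsilon\sqrt r/J$. Let $\gamma\to0$ slowly enough that Theorem~\ref{thm:zone} applies and $\gamma K\epsilon/(Jw)\to\infty$. The Laplace scale is $2\gamma\sqrt r=o(s)$, and $\Lambda K/(8ws)\to\infty$. Also $1/\gamma=o(s)$, because $\gamma\sqrt r\ge\Lambda\ge\log m$. The central limit theorem for $\|P\eta\|^2\sim\chi_r^2$ completes the proof.
\end{proof}

For example, suppose that all lines lie in a public map of bounded degree, with boundedly many meters at each bus. The line statuses and parameters remain private. If the map is planar, recursive use of the separator theorem~\cite{lipton} gives $J=O(\log m)$ and $w=O(\sqrt m)$. The corollary then covers $\epsilon\gg m^{-1/4}\log^{3/2}m$ and $K\gg\sqrt m\log m/\epsilon$. If the map has polylogarithmic treewidth, recursive bisection makes $w$ polylogarithmic. The conditions on both $\epsilon$ and $K$ then match those of Theorem~\ref{thm:roc}(a) up to polylogarithmic factors.

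\section{Conclusion}\label{sec:concl}
A utility can protect every reading and every row of its system matrix while giving an analyst the asymptotic power of the chi-square test against attacks spread over more than order $1/\epsilon$ meters. This remains possible on every grid down to $\epsilon$ of order $(\log m)/\sqrt m$. Below that point the optimal ROC is a Laplace curve with scale $2\log(m\epsilon)/\epsilon$. Under standard complexity assumptions, efficient mechanisms need structure in the network, and small separators are enough.

We have not determined the exact ROC when the two noise scales are comparable. The converse \eqref{eq:lap} concerns Definition~\ref{def:dp}, and ensemble privacy might permit more below the threshold. Finally, the privacy of \eqref{eq:F} extends unchanged to nonlinear AC measurements, but our detection guarantees are proved only for linear models.

\appendices
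\section{Trimmed Residual Proof}\label{app:trim}
\begin{lemma}\label{lem:max}
Let $0<\gamma\le1/4$ and $1/m\le\epsilon\le1$. For each $S\subseteq[m]$, let $\Pi_S$ be a deterministic projector of rank at most $|S|+2$. Then
\[
Z=\max_S\Big\{\|\Pi_S\eta\|^2-\frac{\ell|S|}{1-\gamma}\Big\}
\]
satisfies $Z\ge0$ and $\E Z\le3/(\gamma\epsilon)$.
\end{lemma}
\begin{proof}
The empty set gives $Z\ge0$. Since $\E e^{(1-\gamma)\chi_d^2/2}=\gamma^{-d/2}$,
\[
\E e^{(1-\gamma)Z/2}\le\sum_S\gamma^{-(|S|+2)/2}(m\epsilon)^{-|S|}
=\frac1\gamma\Big(1+\frac1{m\epsilon\sqrt\gamma}\Big)^m\le\frac1\gamma\, e^{1/(\epsilon\sqrt\gamma)}.
\]
Jensen's inequality and $\log(1/\gamma)\le1/\sqrt\gamma$ give $\E Z\le16/(3\epsilon\sqrt\gamma)\le3/(\gamma\epsilon)$.
\end{proof}

For a deterministic vector $v$, let $g(v)=\langle v,\eta\rangle/\|v\|$, with $g(0)=0$. Then $\E g(v)^2\le1$. For every $t>0$,
\begin{equation}\label{eq:square}
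\|v\|^2+2\langle v,\eta\rangle\ge(1-t)\|v\|^2-g(v)^2/t .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:trim}]
For each $x$, replacing a record changes the sum in \eqref{eq:F} by at most $\lambda$. The same is therefore true of the minimum, which proves privacy. Taking $S=\emptyset$ gives $F_\lambda\le q$.

For every $S$,
\begin{equation}\label{eq:expand}
\|P_{-S}z\|^2=\|P\eta\|^2-\|(P-P_{-S})\eta\|^2+\|P_{-S}a\|^2+2\langle P_{-S}a,\eta\rangle .
\end{equation}
The last term needs care because the minimizing $S$ depends on $\eta$. To control it, let $S_0$ be a deterministic set that minimizes $\|P_{-S}a\|^2+\gamma^2\lambda|S|$. In each of the two cases below we choose projectors $\Pi_S$ and put $X_S=\|\Pi_S\eta\|^2$. Since $\ell/(1-\gamma)\le(1-3\gamma)\lambda$, the variable $Z$ of Lemma~\ref{lem:max} satisfies
\begin{equation}\label{eq:X}
X_S\le(1-3\gamma)\lambda|S|+Z\qquad\text{for all }S.
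\end{equation}

\emph{Case 1: $|S_0|\le K$.} Put $v=P_{-S_0}a$, so that $\|v\|^2\ge\theta_K^2$. Define
\[
v_S=P_{-(S\cup S_0)}a,\qquad e_S=v-v_S,\qquad f_S=P_{-S}a-v_S .
\]
The projectors are nested, so $e_S$ and $f_S$ are both orthogonal to $v_S$. The vector $f_S$ lies in the range of $P_{-S}$, so it is orthogonal to the range of $P-P_{-S}$. Comparing $S_0$ with $S\cup S_0$ gives
\[
\|e_S\|^2=\|v\|^2-\|v_S\|^2\le\gamma^2\lambda|S| .
\]
Let $\Pi_S$ project onto the span of $e_S$, $f_S$ and the range of $P-P_{-S}$. Then
\[
\|f_S\|^2+2\langle f_S,\eta\rangle-\|(P-P_{-S})\eta\|^2\ge-X_S,\qquad
2|\langle e_S,\eta\rangle|\le\|e_S\|^2/\gamma+\gamma X_S ,
\]
where the first bound uses \eqref{eq:square} with $t=1$. In \eqref{eq:expand}, substitute $P_{-S}a=v-e_S+f_S$ and $\|P_{-S}a\|^2=\|v\|^2-\|e_S\|^2+\|f_S\|^2$. This gives
\[
\|P_{-S}z\|^2\ge\|P\eta\|^2+\|v\|^2+2\langle v,\eta\rangle-(1+1/\gamma)\|e_S\|^2-(1+\gamma)X_S .
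\]
The two subtracted terms total at most $\lambda|S|+2Z$, because $\gamma+\gamma^2+(1+\gamma)(1-3\gamma)\le1$. Add $\lambda|S|$, minimize over $S$, and apply \eqref{eq:square} with $t=\gamma$:
\[
F_\lambda\ge\|P\eta\|^2+(1-\gamma)\theta_K^2-g(v)^2/\gamma-2Z .
\]

\emph{Case 2: $|S_0|>K$.} By the choice of $S_0$, every $S$ satisfies $\|P_{-S}a\|^2+\gamma^2\lambda|S|\ge\gamma^2\lambda K$. Let $\Pi_S$ project onto the span of $P_{-S}a$ and the range of $P-P_{-S}$, which are orthogonal. By \eqref{eq:expand} and \eqref{eq:square} with $t=1-\gamma$,
\[
\|P_{-S}z\|^2\ge\|P\eta\|^2+\gamma\|P_{-S}a\|^2-X_S/(1-\gamma).
\]
By \eqref{eq:X}, $X_S/(1-\gamma)\le(1-2\gamma)\lambda|S|+2Z$. Therefore
\[
\|P_{-S}z\|^2+\lambda|S|\ge\|P\eta\|^2+\gamma\big(\|P_{-S}a\|^2+2\lambda|S|\big)-2Z\ge\|P\eta\|^2+\gamma^3\lambda K-2Z .
\]
In both cases the error term has mean at most $1/\gamma+6/(\gamma\epsilon)\le7/(\gamma\epsilon)$.
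\end{proof}

\section{Zonal Mechanism Proof}\label{app:zone}
\begin{lemma}\label{lem:tie}
If $H$ has width at most $w$, then for every zone $T$ there is a set $S_T$ of at most $2w$ meters with $P_{-S_T}Q_T=0$. In particular, $d_T\le2w$.
\end{lemma}
\begin{proof}
For a leaf take $S_T=T$. Otherwise let $S_T$ consist of the tie meters of the children $T'$ and $T''$. A vector $f$ in the range of $Q_T$ vanishes outside $T$ and is orthogonal to the ranges of $P_{T'}$ and $P_{T''}$. So it agrees with some $Hx'$ on $T'$ and with some $Hx''$ on $T''$.

Let $x$ equal $x'$ on the variables that appear only in rows of $T'$, equal $x''$ on those that appear only in rows of $T''$, and vanish elsewhere. Then $f-Hx$ is supported on $S_T$, so $P_{-S_T}f=0$. Thus the range of $Q_T$ lies in that of $P-P_{-S_T}$, which bounds $d_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zone}]
Both $q_T$ and $d_T$ depend only on the records in $T$. Replacing a record therefore changes at most $J$ terms of $G_\Lambda$, each by at most $2\Lambda$. This proves privacy.

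Put $\xi_T=\|Q_T\eta\|^2-d_T$, $t_T=\|Q_Ta\|$ and $g_T=g(Q_Ta)$. Then
\[
q_T-d_T=\xi_T+t_T^2+2t_Tg_T .
\]
We use the bound $\Pr\{|\chi_d^2-d|>2\sqrt{du}+2u\}\le2e^{-u}$ from~\cite{laurent}, the Gaussian tail bound, and Lemma~\ref{lem:tie}. If $C_0$ is large enough, a union bound shows that with probability at least $1-1/m$, every zone has $|\xi_T|\le\Lambda/8$ and $|g_T|\le\sqrt\Lambda/8$. Work on this event.

Call $T$ \emph{heavy} if $t_T^2>\Lambda/2$, and \emph{light} otherwise. For a light zone, $|q_T-d_T|\le\Lambda/8+\Lambda/2+\Lambda/4<\Lambda$, so no clipping occurs. Since $\sum_Td_T=r$, this proves the claim for $a=0$. For a heavy zone, $t_T^2+2t_Tg_T\ge t_T^2/2>\Lambda/4$, so the clipped term is at least $\xi_T+\Lambda/4$.

Let $k$ be the number of heavy zones and let $v=\sum_{T\text{ light}}Q_Ta$. Both are deterministic. Summing over the zones and using \eqref{eq:square},
\[
G_\Lambda\ge\|P\eta\|^2+\|v\|^2+2\langle v,\eta\rangle+\frac{k\Lambda}4
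\ge\|P\eta\|^2+(1-\gamma)\|v\|^2+\frac{k\Lambda}4-\frac{g(v)^2}\gamma .
\]
If $2wk>K$, then $k\Lambda/4\ge\Lambda K/(8w)$. Otherwise the union $S$ of the sets $S_T$ over heavy zones has at most $K$ elements. Lemma~\ref{lem:tie} then gives $P_{-S}a=P_{-S}v$, so $\|v\|^2\ge\theta_K^2$. In either case \eqref{eq:zone} holds with $E=g(v)^2/\gamma$.
\end{proof}

\section{Realizing Linear Systems as DC Networks}\label{app:dc}
Both the converse \eqref{eq:lap} and Theorem~\ref{thm:hard} use the following construction.

\begin{lemma}\label{lem:dc}
Let $A\in\R^{p\times p'}$ have full column rank. There is a DC network with $3p$ meters and $p'+2p$ non-reference buses whose matrix $H_A$ has full column rank and satisfies
\[
z\in\col H_A\iff\Gamma z\in\col A .
\]
Here $\Gamma=I_p\otimes\omega^T$ and $\omega=(-1,1,\mu+2)^T$ for a positive integer $\mu$. If $A$ has integer entries, then the susceptances are integers and can be computed in polynomial time.
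\end{lemma}
\begin{proof}
Let $\mu$ be an integer larger than the $\ell_1$ norm of every row of $A$. Create one bus $i$ for each column. For each row $j$, create two more buses $u$ and $v$, joined by a line of susceptance one. Join $u$ to $i$ with susceptance $A_{ji}$ when $A_{ji}>0$. Join $v$ to $i$ with susceptance $-A_{ji}$ when $A_{ji}<0$. Join $u$ and $v$ to the reference bus so that each has total susceptance $\mu+1$.

Measure the injections at $u$ and $v$ and the flow from $u$ to $v$. With $A^\pm$ the positive and negative parts of $A$, the noiseless readings are
\[
y_1=\mu x_u+y_3-\sum_iA_{ji}^+x_i,\qquad y_2=\mu x_v-y_3-\sum_iA_{ji}^-x_i,\qquad y_3=x_u-x_v .
\]
Hence $\omega^Ty=\sum_iA_{ji}x_i$. For fixed angles $x_i$, the map $(x_u,x_v)\mapsto(y_1,y_3)$ is a bijection. So a triple of readings can be fitted exactly when it satisfies this one identity, which proves the equivalence. If all readings vanish, then the angles $x_i$ vanish because $A$ has full column rank, and hence so do all the other angles.
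\end{proof}

\section{Optimal ROC Proof}\label{app:roc}
Since $b/s=\Theta(\log m/(\epsilon\sqrt m))$, statements (a)--(c) follow from \eqref{eq:ach}--\eqref{eq:lap}. It suffices to prove these three bounds along subsequences on which $\epsilon$, $b/s$, $\rho/s$ and $\rho/b$ all converge in $[0,\infty]$.

\subsection{Achievability}
Take
\[
\gamma=\min\{\ell,K\epsilon\}^{-1/5},\qquad\lambda=\max\{\ell/(1-4\gamma),\ \gamma\epsilon s\}.
\]
Then $\gamma\to0$, and
\[
\frac\lambda\epsilon=b+o(s+b),\qquad
\frac7{\gamma\epsilon}=\frac{7b}{\gamma\ell}\le\frac{7b}{\ell^{4/5}}=o(b),\qquad
\gamma^3\lambda K\ge\gamma^4K\epsilon\max\{s,b\}\ge(K\epsilon)^{1/5}\max\{s,b\}.
\]
Let $Y=\|P\eta\|^2-r+(\lambda/\epsilon)\nu$. The variables $Y/(s+b)$ and $(sg+b\nu)/(s+b)$ have the same limit law, whose distribution function is continuous and strictly increasing. So the alarm threshold described after Theorem~\ref{thm:trim} is $r+\tau_\alpha+o(s+b)$.

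If $\rho=O(s+b)$, then \eqref{eq:trim} and Markov's inequality give $\tilde q\ge r+Y+\rho-o_P(s+b)$, uniformly over all $H$, $x$ and $a$ with $\theta_K^2\ge\rho$. This proves \eqref{eq:ach}. If $\rho/(s+b)\to\infty$, apply this bound at arbitrarily large constant multiples of $s+b$.

\subsection{The Gaussian Converse}
\begin{lemma}\label{lem:iso}
Let $Q$ be a projector of rank $r'$ whose range lies in that of $P$. Suppose that $K\ge1$ and $K\log m=o(r')$. If $Pa\sim\N(0,\kappa Q)$, then $\theta_K^2=(1+o_P(1))\kappa r'$.
\end{lemma}
\begin{proof}
Write $Pa=\sqrt\kappa\,Q\eta'$ with $\eta'$ standard normal. Then
\[
\|P_{-S}a\|^2/\kappa=\|Q\eta'\|^2-\|(P-P_{-S})Q\eta'\|^2 .
\]
The matrix $(P-P_{-S})Q$ has rank at most $|S|$ and norm at most one. So the last term is at most $\|\Pi_S\eta'\|^2$, where $\Pi_S$ projects onto its row space. Lemma~\ref{lem:max}, applied with $\epsilon=1$ and $\gamma=1/4$, bounds the maximum over $|S|\le K$ by $O_P(K\log m)$. The first term has the law $\chi^2_{r'}$.
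\end{proof}

The bound \eqref{eq:gauss} is trivial if $\rho/s\to\infty$, so let $\rho/s\to t<\infty$. Fix $t'>t$ and any $H$, and set $x=0$. Draw $a\sim\N(0,\kappa P)$ with $\kappa=t's/r$. By Lemma~\ref{lem:iso}, $\theta_K^2\ge\rho$ with probability $1-o(1)$. The worst-case power of a test is therefore at most its average power under this prior, plus $o(1)$.

The likelihood ratio of $\N(0,I+\kappa P)$ to $\N(0,I)$ increases with $q$. Under the former law, $q\sim(1+\kappa)\chi_r^2$. By the Neyman--Pearson lemma and the central limit theorem, the average power is at most $\Phi(\Phi^{-1}(\alpha)+t')+o(1)$. Letting $t'\downarrow t$ proves \eqref{eq:gauss}.

\subsection{The Laplace Converse}
We need two known principles, group privacy and soft covering. We prove the versions that we use.

\begin{lemma}\label{lem:group}
Let $\phi(D)$ be the alarm probability of an $(\epsilon,\delta)$-DP test. Put $\zeta=\delta/(e^\epsilon-1)$ and $\bar\phi=(\phi+\zeta)/(1+2\zeta)$. Then $|\bar\phi-\phi|\le\zeta$. If $D$ and $D'$ differ in at most $j$ records, then
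\[
\bar\phi(D')\le\Psi\big(\Psi^{-1}(\bar\phi(D))+(j+1)\epsilon\big).
\]
Moreover, $y\mapsto\Psi(\Psi^{-1}(y)+t)$ is increasing and concave for each $t\ge0$.
\end{lemma}
\begin{proof}
The first claim is immediate. Between neighbors, both $\bar\phi$ and $1-\bar\phi$ change by a factor of at most $e^\epsilon$. If either vanishes at $D$, it vanishes at $D'$ and there is nothing more to prove.

Recall that $\Psi^{-1}(y)$ equals $\log(2y)$ for $y\le1/2$ and $-\log(2-2y)$ for $y\ge1/2$. Follow a path of neighbors from $D$ to $D'$. A step on which $\bar\phi$ does not cross $1/2$ changes $\Psi^{-1}(\bar\phi)$ by at most $\epsilon$. At both ends of a crossing step, $|\Psi^{-1}(\bar\phi)|\le\epsilon$. So the whole stretch from the first crossing step to the last contributes at most $2\epsilon$, and the total change is at most $(j+1)\epsilon$.

Finally, the derivative of the stated map at $y=\Psi(u)$ is $e^{|u|-|u+t|}$. This is positive and nonincreasing in $u$.
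\end{proof}

\begin{lemma}\label{lem:cover}
Let $0<\gamma<1/4$, $N\ge2$, $d\ge1$ and $\kappa=2(1-3\gamma)(\log N)/d$. There are $u_1,\dots,u_N\in\R^d$ such that $\frac1N\sum_i\N(u_i,I_d)$ is within total variation distance $2N^{-\gamma^2}$ of $\N(0,(1+\kappa)I_d)$.
\end{lemma}
\begin{proof}
Let $p_u$ and $p$ be the densities of $\N(u,I_d)$ and $\N(0,(1+\kappa)I_d)$, and put $L(u,y)=p_u(y)/p(y)$. Draw $u\sim\N(0,\kappa I_d)$ and then $y\sim p_u$. We have
\[
\log L=\frac d2\log(1+\kappa)+\sum_{k=1}^d\frac12\Big(\frac{y_k^2}{1+\kappa}-(y-u)_k^2\Big).
\]
The summands are independent. Factoring the difference of squares shows that each is $\sqrt{\kappa/(1+\kappa)}$ times a product of two independent standard normals. Using $1-\gamma^2t\ge(1-t)^{\gamma^2}$ for $t\in[0,1]$,
\[
\E L^\gamma=(1+\kappa)^{\gamma d/2}\Big(1-\frac{\gamma^2\kappa}{1+\kappa}\Big)^{-d/2}
\le(1+\kappa)^{\gamma(1+\gamma)d/2}\le N^{\gamma(1-2\gamma)} .
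\]
By Markov's inequality, $\Pr\{L>N^{1-\gamma}\}\le N^{-\gamma^2}$.

Now draw $u_1,\dots,u_N$ independently from $\N(0,\kappa I_d)$, so that $\E p_{u_i}=p$. Split each $p_{u_i}(y)$ into its parts on $\{L\le N^{1-\gamma}\}$ and on $\{L>N^{1-\gamma}\}$. At each $y$, the average of the first parts has variance at most $N^{-\gamma}p(y)^2$. Its expected $L^1$ distance from its mean is thus at most $N^{-\gamma/2}$. For the second parts, that distance is at most $2N^{-\gamma^2}$. The expected total variation distance is therefore at most $\frac12N^{-\gamma/2}+N^{-\gamma^2}\le2N^{-\gamma^2}$, and some choice of the $u_i$ attains this bound.
\end{proof}

We now prove \eqref{eq:lap}. We may assume that $\rho/b\to t<\infty$. If $\epsilon$ has a positive limit, then $\rho/s\to0$, and \eqref{eq:gauss} already gives $P_d^\star\le\alpha+o(1)$. So assume that $\epsilon\to0$.

\emph{Step 1: parameters.} Fix $t'>t$ and $\gamma\in(0,1/4)$ with $(1-3\gamma)t'>t$. Set
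\[
B=\lceil t'/\epsilon\rceil,\qquad N=\lfloor n/(4B)\rfloor,\qquad d=\lceil K\epsilon\log^2m\rceil,
\]
and take $\kappa$ and $U=[u_1,\dots,u_N]$ from Lemma~\ref{lem:cover}. By \eqref{eq:regime}, $N=\Theta(m\epsilon)=\Omega(m^c)$ and $d=m^{o(1)}$. Hence
\begin{equation}\label{eq:params}
Bd=o(m),\qquad K\log m=o(Bd),\qquad dN^{-\gamma^2}\to0,\qquad \frac{\kappa Bd}b\to(1-3\gamma)t' .
\end{equation}

\emph{Step 2: the network.} Choose $\sigma>0$ with $\sigma\|U\|<1$. The matrix
\[
V_0=\big[\sigma U,\ (I_d-\sigma^2UU^T)^{1/2}\big]\in\R^{d\times(N+d)}
\]
has orthonormal rows. Let the columns of $A$ be a basis of $\ker V_0$. Apply Lemma~\ref{lem:dc} and put $V_1=V_0\Gamma/\|\omega\|$. Then $V_1$ has $d$ orthonormal rows and kernel $\col H_A$. For each $i$, one of its columns equals $\sigma u_i/\|\omega\|$.

Take $B$ copies of this network, sharing only the reference bus. They use $B(3N+3d)$ meters and $B(3N+2d)<n$ non-reference buses. Join each remaining bus to the reference. Place the remaining meters on these lines as flow meters, at least one on each line. This is possible because $Bd\le r$. The resulting matrix $H$ is $m\times n$ and has rank $n$.

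Let $V=[I_B\otimes V_1,\ 0]$ and $Q=V^TV$. Then $Q$ is a projector of rank $Bd$ whose range lies in that of $P$. Let $\Pi$ project onto the vectors in $\ker V$ that are supported on the $B$ copies. Its range lies in $\col H$, and $Q+\Pi$ is the coordinate projector onto the copies.

\emph{Step 3: priors.} Under both hypotheses, draw the state so that $Hx\sim\N(0,M^2\Pi)$, with $M$ chosen below. Under the alternative, independently draw $a\sim\N(0,\kappa Q)$. By Lemma~\ref{lem:iso} and \eqref{eq:params}, $\theta_K^2\ge\rho$ with probability $1-o(1)$. The laws of the readings are
\[
\mathcal P_0=\N(0,I+M^2\Pi),\qquad\mathcal P_1=\N(0,I+M^2\Pi+\kappa Q).
\]

\emph{Step 4: imitating the attack with about $B$ changes.} Let $z\sim\mathcal P_0$. Then $Vz$ consists of $B$ independent standard normal blocks $y_1,\dots,y_B\in\R^d$. Independently for each $j$, choose $i_j$ uniformly from $[N]$. By Lemma~\ref{lem:cover} and maximal coupling, we can then draw $y_j'\sim\N(0,(1+\kappa)I_d)$ such that $y_j'=y_j+u_{i_j}$ except with probability $2N^{-\gamma^2}$.

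When this equality holds, changing one reading in copy $j$ turns $y_j$ into $y_j'$. When it fails, changing $d$ readings does so, since $V_1$ has rank $d$. Let $\Delta$ be the total change to $z$. It is a function of $Vz$ and auxiliary randomness, so its law does not depend on $M$. The expected number of readings changed in failed copies is at most $2BdN^{-\gamma^2}=o(B)$. Thus, with probability $1-o(1)$, the vector $\Delta$ has at most $(1+o(1))B$ nonzero entries.

The vector $V(z+\Delta)$ and the readings outside the copies have the joint law that they have under $\mathcal P_1$. The remaining component is $\Pi z+\Pi\Delta$, where $\Pi z\sim\N(0,(1+M^2)\Pi)$ is independent of those variables and of $\Delta$. So the law of $z+\Delta$ is within total variation distance $\E\min\{1,\|\Pi\Delta\|/M\}$ of $\mathcal P_1$. By dominated convergence, we can choose $M$ to make this at most $1/m$.

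\emph{Step 5: conclusion.} Let $\phi(z)$ be the alarm probability of an admissible test on this $H$. Then $\E\phi(z)\le\alpha$. Also $\zeta=o(1)$ and $B\epsilon\to t'$. Lemma~\ref{lem:group} and Jensen's inequality give
\begin{align*}
\E_{\mathcal P_1}\phi\le\E\bar\phi(z+\Delta)+o(1)
&\le\E\,\Psi\big(\Psi^{-1}(\bar\phi(z))+t'+o(1)\big)+o(1)\\
&\le\Psi\big(\Psi^{-1}(\alpha)+t'\big)+o(1).
\end{align*}
By Step 3, the worst-case power of the test is at most $\E_{\mathcal P_1}\phi+o(1)$. All error terms are uniform over tests. Letting $t'\downarrow t$ proves \eqref{eq:lap} and completes the proof of Theorem~\ref{thm:roc}. \qed

\section{Hardness Proof}\label{app:hard}
For an integer system $Ax=y$ with $p$ equations, let $\mathrm{OPT}$ be the least number of equations violated by any $x$. It makes no difference whether $x$ is real or rational. We use the gap form of a theorem of Arora et al.~\cite{abss}. For every constant $C'$, given $(A,y)$ and an integer $1\le k\le p$, it is NP-hard to distinguish $\mathrm{OPT}\le k$ from $\mathrm{OPT}>C'k$. Under quasi-polynomial-time reductions, the same holds with $C'=2^{(\log L)^{0.4}}$, where $L$ is the input length.

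Let $\gamma=(\beta-\alpha)/4$ and $C'=2C/\gamma$. Delete dependent columns of $A$, which does not change $\mathrm{OPT}$, and apply Lemma~\ref{lem:dc}. Give the $j$th triple of meters the values $(0,y_j,0)$. The matrix $\Gamma$ maps this vector to $y$. Each reading affects exactly one coordinate of the image and can set it to any value. So the Hamming distance from this vector to $\col H_A$ is exactly $\mathrm{OPT}$.

Choose an even $m$, polynomial in $p$, with $m^c\ge2k/\gamma$ and $m^{1-c}\ge30p$. Take $R=2\lfloor\gamma/(2k\epsilon)\rfloor$ copies of the network, sharing only the reference bus. Then
\[
\gamma/2\le Rk\epsilon\le\gamma,\qquad 3pR\le m/10 .
\]
Pad to $m$ meters by adding buses, each joined to the reference by a unit line that carries two flow meters with value zero. The resulting matrix $H$ has full column rank and $1/2\le n/m\le3/5$. The vector $a_0$ of assigned values is at Hamming distance $R\cdot\mathrm{OPT}$ from $\col H$.

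Every nonzero $\|P_{-S}a_0\|^2$ is a ratio of two Gram determinants of integer vectors. By Hadamard's inequality, we can therefore compute an integer $M$ of polynomial bit length such that every nonzero $M^2\|P_{-S}a_0\|^2$ is at least $2^m$. Run the test on $H$ and $z=Ma_0+\eta$. The polynomially many digits of $\eta$ that it reads can be sampled with negligible error in total variation.
\begin{itemize}
\item If $\mathrm{OPT}\le k$, then for some fixed $x$ the vector $z$ differs from $Hx+\eta$ in at most $Rk$ readings. By \eqref{eq:step}, the alarm probability is at most $\alpha+3\gamma=\beta-\gamma$.
\item If $\mathrm{OPT}>C'k$, then $R\cdot\mathrm{OPT}>C/\epsilon=K$. Hence $\theta_K^2(H,Ma_0)\ge2^m$, and the alarm probability is at least $\beta$.
\end{itemize}
A constant number of independent runs distinguishes the two cases, so $\mathrm{NP}\subseteq\mathrm{BPP}$.

For $K=(\log m)^C/\epsilon$, the same argument needs the gap $C'=2(\log m)^C/\gamma$. Since $m$ is polynomial in $L$, this is eventually smaller than $2^{(\log L)^{0.4}}$, which gives the second statement. Privacy was used only between databases with the same matrix $H$. This proves Theorem~\ref{thm:hard}. \qed

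\end{document}
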